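# A Dimension-Free Integral Test for Convex Tubes of Linear Stochastic Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a two-sided test for whether the trajectory of a linear time-varying stochastic system stays in a prescribed convex tube. The noise is additive, and the state covariance is nonsingular at positive times. The test uses the *flux* of the tube, an integral of single-time densities over the noise-free trajectories. The exit probability is at most twice the flux. Conversely, after dilation by any $\lambda>1$, the tube contains a convex tube whose flux is at most $2/(1-\lambda^{-2})$ times the original exit probability. These constants do not depend on the system, the dimension or the horizon. Optimized over sub-tubes, the test therefore finds the smallest tube radius at risk level $\delta$ within a factor $1+o(1)$ as $\delta\to0$, and within a factor $1.3$ at $\delta=10^{-4}$. For symmetric tubes and a deterministic initial state, we also give an explicit test that finds the radius within a factor $O(n)$ in dimension $n$, and we show that this order is exact for that test. A sampled form of the flux bound holds for nonlinear systems whose constraints are convex in the noise.

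## I. Introduction

A safety specification constrains a whole trajectory. A common way to meet it under noise is to enclose the random trajectory in a tube around its nominal path, and to plan with the safe set shrunk by that tube [1]–[3]. Any slack in the tube is lost workspace, so one wants the smallest tube that is valid.

Liu, Ma, Yu and Chen [1] construct such tubes for nonlinear systems with a time-varying contraction metric, extending [2]. They treat concentration at a single time and concentration of the trajectory as separate problems. Their bounds see the system only through one contraction rate and one noise level at each time. The dependence on the risk level has the right order, but the radius can be far too large for a given system (Section V). This raises a more basic question: for a given system and tube, how do the single-time distributions control the probability of ever leaving the tube?

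Classical answers cover special cases. For Brownian motion in a ball, the Kolmogorov–Petrovsky test uses an integral of single-time densities [4], [5]. Rice's formula [6] treats differentiable outputs, but the crossing count is infinite when noise enters the output directly. Durbin [7] gives a formula for Gaussian first-passage densities, whose explicit versions are approximations in general. In control, there are bounds for covariance ellipsoids [8], bounds assembled over short time intervals [9], and the union bound, which counts the same failure many times [10].

The general two-sided theories need joint information at pairs of times. Majorizing measures [11] use the full covariance kernel and lose a constant dilation. Martin capacity [12] uses the Green kernel and an optimization over measures.

In this paper, we give a two-sided test that uses only single-time distributions and the noise-free flow. It applies to every convex tube of a linear time-varying system with additive noise and nonsingular covariance.

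- **Theorem 1** bounds the exit probability by twice the flux. It yields the convergent half of the Kolmogorov–Petrovsky test and a Rice-type bound for nondifferentiable outputs. Its sampled form covers nonlinear systems whose constraints are convex in the noise.
- **Theorem 2** is a dimension-free converse for linear systems. It requires an arbitrarily small dilation and passage to a sub-tube. Examples show that a dimension-free converse needs both.
- **Theorem 3** replaces the choice of a sub-tube by an explicit sum over time windows, for symmetric tubes and a deterministic initial state. It loses a factor $\Theta(n)$ in the worst case, whatever the horizon and the time scales.

Criteria of the last kind for the almost sure convergence of Gauss–Markov sequences are due to Buldygin and Solntsev [13]. Theorem 3 supplies a non-asymptotic form with the exact order in $n$.

*Notations:* $\Phi$ is the standard normal distribution function, $\bar\Phi=1-\Phi$, and $z_\delta=\bar\Phi^{-1}(\delta)$. We write $\chi^2_k$ for a chi-square variable and $\chi_k(\cdot)$ for its density. Further, $\|x\|_M^2=x^{\mathsf T}Mx$, $a^-=\max(-a,0)$ and $\hat a=\max(a,1/2)$. The letters $C,c$ denote positive universal constants.

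## II. Problem Formulation and Preliminaries

Consider the system
$$dX_t=f(t,X_t)\,dt+G_t\,dW_t,\qquad X_t\in\mathbb R^n,\quad 0\le t\le T, \tag{1}$$
where $X_0$ is independent of the Wiener process $W$. The coefficients are measurable, $G$ and $f(\cdot,0)$ are bounded, and $f$ is Lipschitz in the state uniformly in time. Put $\xi_t=\int_0^tG_s\,dW_s$.

For a continuous path $\omega$, let $F_{s,t}(x,\omega)$ be the solution at time $t$ of
$$x_t=x+\int_s^tf(r,x_r)\,dr+\omega_t-\omega_s .$$
Then $X_t=F_{s,t}(X_s,\xi)$, and $F_{s,t}(\cdot,0)$ is the noise-free flow.

**Definition 1.** A *tube* is a family $\mathcal K=(\mathcal K_t)_{0<t\le T}$ of closed convex subsets of $\mathbb R^n$. Its exit probability is
$$\mathsf P(\mathcal K)=\mathbb P(\exists t\in(0,T]:X_t\notin\mathcal K_t).$$
For a finite set $\pi\subset(0,T]$, $\mathsf P_\pi(\mathcal K)$ is the same probability with $t$ restricted to $\pi$.

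No regularity in $t$ is required. The exiting paths form a union of open subsets of a separable metric space, so countably many times suffice to describe them. Hence the event is measurable and $\mathsf P=\sup_\pi\mathsf P_\pi$.

**Assumption 1.** For all $s\le t$ and $x$, the set $\{\omega:F_{s,t}(x,\omega)\in\mathcal K_t\}$ is convex.

These sets are closed by Gronwall's inequality. By the comparison principle, Assumption 1 holds when $f$ is cooperative with convex components [14] and each $\mathcal K_t$ is closed under decreasing coordinates. It also holds for every tube under the next assumption.

**Assumption 2.** $f(t,x)=A_tx$, the initial state is a centered Gaussian (possibly zero), and $P_t=\operatorname{Cov}(X_t)$ is nonsingular for $t>0$.

Here $X_t$ represents the deviation from a nominal trajectory, with any linear feedback absorbed in $A_t$. The matrix $G_t$ may have low rank. Let $\dot U_t=A_tU_t$ with $U_0=I$, and set
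$$Y_t=U_t^{-1}X_t,\qquad Q_t=\operatorname{Cov}(Y_t),\qquad \mathcal L_t=U_t^{-1}\mathcal K_t .$$
The process $Y$ has independent Gaussian increments, and $Q_t$ is nondecreasing and Lipschitz. We write $q_t$ for the density of $Y_t$.

**Problem 1.** Bound $\mathsf P(\mathcal K)$ through single-time distributions, with constants independent of the system, $n$ and $T$.

**Problem 2.** For a given system and a tube with $0\in\mathcal K_t$ for all $t$, determine the smallest valid radius
$$r_\delta=\inf\{r>0:\mathsf P(r\mathcal K)\le\delta\}.$$

We use three classical facts. In the first two, $\gamma$ is a centered Gaussian measure on a separable Banach space, and all sets are closed and convex.

- **(G1)** (Ehrhard [15].) If $\gamma(\mathcal A),\gamma(\mathcal B)>0$, $0<\theta<1$ and $\theta\mathcal A+(1-\theta)\mathcal B\subset\mathcal C$, then $\Phi^{-1}(\gamma(\mathcal C))\ge\theta\,\Phi^{-1}(\gamma(\mathcal A))+(1-\theta)\,\Phi^{-1}(\gamma(\mathcal B))$.
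- **(G2)** (Landau–Shepp [16].) If $\gamma(\mathcal C)\ge\Phi(z)$ with $z>0$, then $\gamma(\mu\mathcal C)\ge\Phi(\mu z)$ for $\mu\ge1$.
- **(G3)** (Gaussian concentration [17].) Let $L$ be the supremum of countably many centered, jointly Gaussian variables of variance at most $\sigma^2$. If $\mathbb P(L\le m)\ge1/2$, then $\mathbb P(L>m+\sigma z)\le\bar\Phi(z)$ for $z\ge0$.

## III. Concentration of Trajectories from Single-Time Distributions

In this section we solve Problem 1. The union bound charges every unsafe state. We charge an unsafe state only if its noise-free continuation is safe at all later times.

**Definition 2 (Flux).** For $\pi=\{t_0<\dots<t_N\}\subset(0,T]$, let
$$\mathcal R_i=\{x\notin\mathcal K_{t_i}:\ F_{t_i,t_l}(x,0)\in\mathcal K_{t_l}\ \text{for all }l>i\}.$$
The *sampled flux* is $\mathsf I_\pi(\mathcal K)=\sum_i\mathbb P(X_{t_i}\in\mathcal R_i)$.

Under Assumption 2, let $\tau(y)=\sup\{t:U_ty\notin\mathcal K_t\}$, with $\sup\emptyset=0$. This is the last violation time of the noise-free trajectory from $y$. The *flux* is
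$$\mathsf I(\mathcal K)=\int_{\{\tau>0\}}q_{\tau(y)}(y)\,dy. \tag{2}$$

The sets $\{\tau>s\}$ are open, so (2) is well defined. If $\tau_\pi$ denotes the last violation time within $\pi$, then $\mathsf I_\pi$ equals (2) with $\tau_\pi$ in place of $\tau$.

The following lemma is a known consequence of Ehrhard's inequality. A version for sections of convex bodies appears in [18].

**Lemma 1.** Let $\zeta$ be Gaussian in a separable Banach space, let $V$ be symmetric and independent of $\zeta$, and let $\mathcal C$ be closed and convex. Then
$$\mathbb P(\zeta+V\in\mathcal C)\le\max\{1/2,\ \mathbb P(\zeta\in\mathcal C)\}.$$

*Proof.* By translating $\mathcal C$, assume that $\zeta$ is centered. Put $v(y)=\mathbb P(\zeta+y\in\mathcal C)$. It suffices to show that $v(y)+v(-y)\le2v(0)$ whenever $v(y)+v(-y)>1$.

In that case both terms are positive. If one equals $1$, then (G1) gives $v(0)=1$. Otherwise the terms are $\Phi(m+d)$ and $\Phi(m-d)$ with $m>0$ and $d\ge0$. Their sum is nonincreasing in $d$, so it is at most $2\Phi(m)$. By (G1), $\Phi(m)\le v(0)$. ∎

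**Theorem 1.** Under Assumption 1, $\mathsf P_\pi(\mathcal K)\le2\,\mathsf I_\pi(\mathcal K)$ for every finite $\pi$. Under Assumption 2, every tube satisfies
$$\mathsf P(\mathcal K)\le2\,\mathsf I(\mathcal K). \tag{3}$$
The constant $2$ is optimal.

*Proof.* We first show that, from any unsafe state, the expected number of visits to the sets $\mathcal R_i$ is at least $1/2$.

Start the system at time $t_j$ from $x\notin\mathcal K_{t_j}$. For $j\le i\le N+1$, let
$$\mathcal C_i=\{\omega:F_{t_j,t_l}(x,\omega)\in\mathcal K_{t_l}\ \text{for all } i\le l\le N\}.$$
These sets are closed, convex and increasing in $i$. The set $\mathcal C_j$ is empty, and $\mathcal C_{N+1}$ is the whole space.

Let $\xi^i$ be the path $\xi$ stopped at $t_i$. Driving the system by $\xi^i$ produces $X_{t_i}$ followed by its noise-free continuation. Therefore
$$\mathbb P(X_{t_i}\in\mathcal R_i)=b_i-a_i,\qquad a_i=\mathbb P(\xi^i\in\mathcal C_i),\quad b_i=\mathbb P(\xi^i\in\mathcal C_{i+1}).$$
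For $i<N$, the path $\xi^{i+1}-\xi^i$ is symmetric and independent of $\xi^i$, so Lemma 1 gives $\hat a_{i+1}\le\hat b_i$. Since $a_i\le b_i$, $a_j=0$ and $b_N=1$,
$$\sum_{i=j}^N(b_i-a_i)\ \ge\ \sum_{i=j}^N(\hat b_i-\hat a_i)\ \ge\ \hat b_N-\hat a_j=\tfrac12 .$$
The Markov property at the first unsafe time in $\pi$ now gives $\mathsf I_\pi\ge\frac12\mathsf P_\pi$.

For (3), fix $\varepsilon>0$. By separability, there is a countable set $D\subset(\varepsilon,T]$ with two properties:

- Every continuous path that exits during $(\varepsilon,T]$ exits at a time in $D$.
- $\{\tau>s\}=\bigcup_{t\in D,\,t>s}\mathcal L_t^c$ for every rational $s\ge\varepsilon$.

Take finite sets $\pi_k\uparrow D$. Then $\tau_{\pi_k}\to\tau$ on $\{\tau>\varepsilon\}$, and $\tau_{\pi_k}=0$ elsewhere. On $[\varepsilon,T]$ the densities $q_t$ are continuous in $t$ and have a common integrable bound. By dominated convergence, the probability of exit during $(\varepsilon,T]$ is at most $2\int_{\{\tau>\varepsilon\}}q_{\tau(y)}(y)\,dy$. Let $\varepsilon\to0$.

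Finally, for scalar Brownian motion and $\mathcal K_t=(-\infty,b]$ with $b>0$, the flux is $\mathbb P(W_T>b)$. The reflection principle gives equality in (3). ∎

For the two most common tube shapes, the bound reduces to a one-dimensional integral.

**Corollary 1.** Let Assumption 2 hold.

(i) Let $A_t$ be continuous, and let $a_t\ne0$ and $b_t$ be $C^1$. Let $S_t=a_t^{\mathsf T}X_t-b_t$ have density $p_t$, and let $D_t=(\dot a_t+A_t^{\mathsf T}a_t)^{\mathsf T}X_t-\dot b_t$ be its drift. Then
$$\mathbb P(\exists t\in(0,T]:S_t>0)\le2\,\mathbb P(S_T>0)+2\int_0^Tp_t(0)\,\mathbb E[D_t^-\mid S_t=0]\,dt. \tag{4}$$

(ii) Let $0<s<T$, and let $h_t>0$ be continuous with $h_t^2Q_t$ nondecreasing on $[s,T]$. Then
$$\mathbb P\big(\exists t\in[s,T]:\|X_t\|_{P_t^{-1}}>h_t\big)\le2\,\mathbb P(\chi_n^2>h_s^2)+2\int_s^T\chi_{n+2}(h_t^2)\operatorname{tr}(P_t^{-1}G_tG_t^{\mathsf T})\,dt. \tag{5}$$

*Proof.* Use uniform grids of mesh $\Delta\to0$. These detect every exit because the constraints are continuous in time.

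(i) Work on $[\varepsilon,T]$. For $i<N$, the event $X_{t_i}\in\mathcal R_i$ forces $0<S_{t_i}\le-\Delta D^\Delta_{t_i}$, where $D^\Delta$ is the difference quotient of $S$ along the noise-free flow. This quotient is affine in the state, and its coefficients converge uniformly to those of $D$. Conditioning on the Gaussian variable $S_{t_i}$ shows that the forced event has probability
$$\Delta\,p_{t_i}(0)\,\mathbb E[D_{t_i}^-\mid S_{t_i}=0]+o(\Delta),$$
uniformly in $i$. Sum over $i$, then let $\Delta\to0$ and $\varepsilon\to0$.

(ii) The sets $\mathcal L_t$ increase with $t$, so
$$\mathsf I_\pi=\mathbb P(Y_{t_0}\notin\mathcal L_{t_0})+\sum_{i\ge1}\big[\mathbb P(Y_{t_i}\notin\mathcal L_{t_i})-\mathbb P(Y_{t_{i-1}}\notin\mathcal L_{t_i})\big]. \tag{6}$$
By rotation invariance, the derivative of $R\mapsto\mathbb P(|\mathcal N(0,R)|>h)$ at $R=I$ is a multiple of the trace. Differentiating along scalar matrices identifies the multiple as $h^2\chi_n(h^2)/n=\chi_{n+2}(h^2)$. The $i$-th bracket is therefore
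$$\chi_{n+2}(h_{t_i}^2)\operatorname{tr}\big(Q_{t_i}^{-1}(Q_{t_i}-Q_{t_{i-1}})\big)+O(\Delta^2).$$
It remains to note that $\operatorname{tr}(Q_t^{-1}\dot Q_t)=\operatorname{tr}(P_t^{-1}G_tG_t^{\mathsf T})$. ∎

The integral in (4) is Rice's formula with the drift of $S$ in place of its derivative, which need not exist. The condition in (ii) says that $M_t=(h_t^2P_t)^{-1}$ is a time-varying contraction metric with rate zero, in the sense of [1]. For Brownian motion, the integral in (5) is a multiple of the Kolmogorov–Petrovsky integral $\int h_t^ne^{-h_t^2/2}\,dt/t$.

The upper bound extends in two directions toward the setting of [1].

*State-dependent diffusion.* Under Assumption 1, replacing $G_t$ by an adapted $g_t$ with $g_tg_t^{\mathsf T}\preceq G_tG_t^{\mathsf T}$ at most doubles the exit probability. To see this, take an independent Wiener process $W'$. By Lévy's characterization, both processes $\int g\,dW\pm\int(GG^{\mathsf T}-gg^{\mathsf T})^{1/2}dW'$ have the law of $\xi$. The actual noise is their midpoint, so it is safe whenever both are.

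*Contracting nonlinear drift.* Let $f$ be globally contracting with metric $M_t$ and rate $c_t$, and let $X_0=x_0$. Let $Z_t$ solve the linearization of (1) along the nominal path $x_t$. Suppose that the linearization error at $x_t+z$ has $M_t$-norm at most $\varrho_t(z)$, with $\varrho_t$ convex and uniformly Lipschitz. Contraction gives $\|X_t-x_t-Z_t\|_{M_t}\le E_t$, where $\dot E_t=c_tE_t+\varrho_t(Z_t)$ and $E_0=0$.

Now let $\ell_t$ be convex and $1$-Lipschitz for $\|\cdot\|_{M_t}$. The system $(Z,E)$ with tube $\{\ell_t(z)+E\le1\}$ satisfies Assumption 1. Twice its sampled flux thus bounds the probability that $\ell_t(X_t-x_t)>1$ at some sampling time.

## IV. Tightness of the Tube

We now turn to Problem 2. Assumption 2 is in force throughout this section.

### A. A Dimension-Free Converse

A tube is valid if it contains a valid tube. Theorem 1 therefore gives $\mathsf P(\mathcal K)\le2\,\mathsf I^*(\mathcal K)$, where
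$$\mathsf I^*(\mathcal K)=\inf\{\mathsf I(\mathcal K'):\ \mathcal K'\text{ is a tube and }\mathcal K'_t\subset\mathcal K_t\text{ for all }t\}.$$

**Theorem 2.** Let Assumption 2 hold. For every tube $\mathcal K$ and every $\lambda>1$, there is a tube $\mathcal K'\subset\lambda\mathcal K$, invariant under the noise-free flow, with
$$\mathsf I(\mathcal K')\le\frac{2}{1-\lambda^{-2}}\,\mathsf P(\mathcal K).$$
Consequently,
$$\mathsf P(\lambda\mathcal K)\ \le\ 2\,\mathsf I^*(\lambda\mathcal K)\ \le\ \frac4{1-\lambda^{-2}}\,\mathsf P(\mathcal K). \tag{7}$$

*Proof.* We take level sets of the survival probability and bound their flux on average over the level. Put $\alpha=1/\lambda$ and
$$v_t(y)=\mathbb P\big(y+Y_r-Y_t\in\mathcal L_r\ \text{for all }r\in[t,T]\big).$$
For $s<t$, dropping the constraints on $[s,t)$ gives $v_s(y)\le\mathbb E\,v_t(y+Y_t-Y_s)$. Hence
$$\hat v_s(y)\le\mathbb E\,\hat v_t(y+Y_t-Y_s),\qquad \hat v_s(y)\le\hat v_t(y). \tag{8}$$
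The second inequality uses Lemma 1, with $V$ the constant path $Y_t-Y_s$.

For $\theta\in(1/2,1)$, let $\mathcal L_t^\theta=\{v_t\ge\theta\}\subset\mathcal L_t$. These sets are closed by Fatou's lemma, convex by (G1), and increasing in $t$ by (8). Thus $\mathcal K_t^\theta=\lambda U_t\mathcal L_t^\theta$ is an invariant tube inside $\lambda\mathcal K$.

Fix $\varepsilon>0$ and a uniform grid $\pi=\{\varepsilon=t_0<\dots<t_N=T\}$. Abbreviate the subscript $t_i$ to $i$, and set $\hat v_{N+1}=1$ and $m_{N+1}=1$. For $0\le i\le N$, put
$$m_i=\mathbb E\,\hat v_i(\alpha Y_i),\qquad d_i=\mathbb E\,\hat v_{i+1}(\alpha Y_i)-m_i\ge0 .$$
By invariance, $\mathsf I_\pi(\mathcal K^\theta)=\sum_i\mathbb P\big(\hat v_i(\alpha Y_i)<\theta\le\hat v_{i+1}(\alpha Y_i)\big)$. Integrating over $\theta$ gives
$$\int_{1/2}^1\mathsf I_\pi(\mathcal K^\theta)\,d\theta=\sum_{i=0}^Nd_i. \tag{9}$$

For $i<N$ and $\beta\in[0,1]$, consider
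$$\varphi_i(\beta)=\mathbb E\,\hat v_{i+1}\big(\alpha Y_i+\sqrt\beta\,(Y_{i+1}-Y_i)\big).$$
This integrates a function bounded by $1$ against the centered Gaussian density with covariance $\alpha^2Q_i+\beta(Q_{i+1}-Q_i)$. We have $Q_i\succeq Q_\varepsilon\succ0$ and $Q_{i+1}-Q_i=O(1/N)$. Differentiating the density twice gives $\varphi_i''=O(N^{-2})$, uniformly in $i$ and $\beta$. The implied constant may depend on the system, $\alpha$ and $\varepsilon$, and it disappears in the limit.

Now $\varphi_i(0)=m_i+d_i$ and $\varphi_i(\alpha^2)=m_{i+1}$, while (8) gives $\varphi_i(1)\ge m_i$. Therefore
$$m_{i+1}=(1-\alpha^2)\varphi_i(0)+\alpha^2\varphi_i(1)+O(N^{-2})\ \ge\ m_i+(1-\alpha^2)d_i-O(N^{-2}).$$
The final inequality also holds for $i=N$, since $m_{N+1}=m_N+d_N$. Summing yields
$$(1-\alpha^2)\sum_id_i\le1-m_0+O(1/N). \tag{10}$$

The path $(Y_r)_{r\ge\varepsilon}$ has the law of $(\alpha Y_\varepsilon+Y_r-Y_\varepsilon)_{r\ge\varepsilon}$ plus an independent, symmetric, constant path. Lemma 1 gives
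$$1-\mathsf P(\mathcal K)\le\max\{1/2,\ \mathbb E\,v_\varepsilon(\alpha Y_\varepsilon)\}\le m_0 .$$

Since $\mathcal K^\theta$ is invariant, its sampled last violation time is within one mesh of the true one whenever the true one exceeds $\varepsilon$. Combine (9) and (10), apply Fatou's lemma as $N\to\infty$, and then let $\varepsilon\to0$. This gives
$$\int_{1/2}^1\mathsf I(\mathcal K^\theta)\,d\theta\le\frac{\mathsf P(\mathcal K)}{1-\alpha^2}.$$
Some $\theta$ therefore has the required flux. ∎

**Corollary 2.** Let Assumption 2 hold, let $0\in\mathcal K_t$ for all $t$, and let $\delta<1/2$. The certified radius $\bar r_\delta=\inf\{r>0:2\,\mathsf I^*(r\mathcal K)\le\delta\}$ satisfies
$$r_\delta\le\bar r_\delta\le\kappa_\delta\,r_\delta,\qquad \kappa_\delta=\inf_{\lambda>1}\ \lambda\,\frac{z_{(1-\lambda^{-2})\delta/4}}{z_\delta}.$$
Here $\kappa_{10^{-4}}<1.3$, and $\kappa_\delta=1+O\big(\frac{\log\log(1/\delta)}{\log(1/\delta)}\big)$ as $\delta\to0$.

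*Proof.* The first inequality is Theorem 1. For the second, let $\delta'=(1-\lambda^{-2})\delta/4$. If $\mathsf P(r\mathcal K)\le\delta$, then (G2) gives $\mathsf P((z_{\delta'}/z_\delta)r\mathcal K)\le\delta'$. Now apply (7).

For $\delta=10^{-4}$ and $\lambda=1.05$, we have $z_\delta>3.719$ and $z_{\delta'}<4.6$. For the asymptotic bound, take $\lambda^2=1+1/\log(1/\delta)$ and use $z_{\delta'}^2\le z_\delta^2+2\log(\delta/\delta')$. This holds because $e^{z^2/2}\bar\Phi(z)$ is decreasing. ∎

*The sub-tube is needed.* Let the first state be a constant standard Gaussian. Let the second be an independent stationary Ornstein–Uhlenbeck process with rate $\mu$, standard deviation $1/\log\mu$ and density $p$. Take $\mathcal K_t=\{x_1+x_2\le b\}$. Then $\mathsf P(\mathcal K)\to\bar\Phi(b)$ as $\mu\to\infty$. A change of variables in (2) gives
$$\mathsf I(\mathcal K)\ge\mu T\int_0^\infty x\,p(x)\,\Phi'(b-x)\,dx\asymp\frac{\mu}{\log\mu},$$
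which diverges for every $b$.

*The dilation is needed in a dimension-free statement.* Let $X$ be Brownian motion in $\mathbb R^n$. Impose $|X_t|^2\le h^2t$ on $[1,2]$, with $h^2=n+b\sqrt{2n}$. Kolmogorov's inequality for $|X_t|^2-nt$ gives $\mathsf P\le4/b^2$. We claim that $\mathsf I^*\ge1/4$ for fixed $b$ and large $n$.

If a section of a sub-tube omits the origin, its flux is at least $1/4$ by (3). Otherwise, polar coordinates express its flux as an average of fluxes of centered balls with nondecreasing radii $R_t$, where $R_t^2\le h^2t$ on $[1,2]$. If $R_t^2\le(n-1)t$ for some $t$, then (3) again gives flux at least $1/4$. In the remaining case, (6) gives flux at least $n\int_1^2\chi_{n+2}(R_t^2/t)\,dt/t$, which has order $\sqrt n$. This proves the claim.

### B. An Explicit Test and Its Exact Loss

Theorem 2 is an existence result, and we do not claim that the best sub-tube is easy to find. We now give a test that needs no sub-tube. Like [1, Theorem 3], it cuts the horizon into windows, but the windows may have arbitrary lengths.

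Let $X_0=0$, and let $\mathcal K_t$ be the unit ball of a seminorm $\|\cdot\|_t$. If the system is restarted from zero at time $s$, its covariance at time $t$ is $P_{s,t}=U_t(Q_t-Q_s)U_t^{\mathsf T}$. Define
$$\sigma(s,t)=\max_{|w|\le1}\|P_{s,t}^{1/2}w\|_t,\qquad \mathsf J(r)=\sup_{0=t_0<\dots<t_N\le T}\ \sum_{i=1}^N2\,\bar\Phi\Big(\frac r{\sigma(t_{i-1},t_i)}\Big),$$
and let $\rho_\delta=\inf\{r>0:\mathsf J(r)\le-\log(1-\delta)\}$. Thus $\sigma(s,t)$ is a deterministic energy-to-state gain. On a finite time grid, evaluating $\mathsf J$ is a longest-path problem in an acyclic graph.

**Theorem 3.** Let Assumption 2 hold with $X_0=0$, and let the tube be given by seminorms. For $0<\delta\le1/2$,
$$\rho_\delta\ \le\ r_\delta\ \le\ \rho_\delta+Cn\,\rho_{1/2}\ \le\ (1+Cn)\,\rho_\delta .$$
For every $n$, there are a strongly contracting time-invariant system and a constant tube with $r_{1/2}\ge cn\,\rho_{1/2}>0$.

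*Proof.* Let $\mathcal D_t$ be the dual unit ball of $y\mapsto\|U_ty\|_t$, which is compact. Write $|u|_{s,t}^2=u^{\mathsf T}(Q_t-Q_s)u$, so that $\sigma(s,t)=\max_{u\in\mathcal D_t}|u|_{s,t}$.

*Step 1: lower bound and reduction.* For each window choose $u_i\in\mathcal D_{t_i}$ attaining $\sigma_i=\sigma(t_{i-1},t_i)$. Given the path up to $t_{i-1}$, the event $|u_i^{\mathsf T}Y_{t_i}|\le r$ has probability at most $1-2\bar\Phi(r/\sigma_i)$. Hence $1-\mathsf P(r\mathcal K)\le e^{-\mathsf J(r)}$, which gives $\rho_\delta\le r_\delta$.

For the upper bound we may assume $\rho_\delta<\infty$. Let $\sigma_*=\sup_t\sigma(0,t)$. Using one window and $-\log(1-\delta)\le2\delta$, we get $\sigma_*z_\delta\le\rho_\delta$. By (G3), $r_\delta\le r_{1/2}+\rho_\delta$.

By scaling, it now suffices to show that $\mathsf J(1/3)\le\log2$ implies $r_{1/2}\le Cn$. This hypothesis gives $\sigma_*\le1$, because $2\bar\Phi(1/3)>\log 2$.

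We may restrict to finitely many times, including $0$, and we set $\mathcal D_0=\{0\}$. Put $\mathcal B_t=\bigcup_{t'\ge t}\mathcal D_{t'}$. These compact sets decrease in $t$, and $|u|_{0,t}\le1$ for $u\in\mathcal B_t$.

*Step 2: nested partitions.* We build nested partitions $\mathcal P_k$ of the time set into intervals, starting from the trivial partition $\mathcal P_0$. For a given $t$, let $s_k\le t\le e_k$ be the first and last points of its cell in $\mathcal P_k$. With $\eta_k=16^{-k-2}$, we require for all $t$ and $k\ge0$:

- **(a)** $|u|_{s_{k+1},t}\le2^{-k-1}$ for all $u\in\mathcal D_t$.
- **(b)** For every $u\in\mathcal B_t$ there is $u'\in\mathcal B_{e_{k+1}}$ with $|u-u'|_{0,s_k}\le\eta_k$.
- **(c)** $|u|_{s_{k+1},t}\le\eta_k$ for all $u\in\mathcal B_{e_k}$.

Each property survives further refinement of $\mathcal P_{k+1}$, so we can enforce them separately.

For (a), scan from the left. Open a new cell at $t$ whenever $\sigma(s,t)>2^{-k-1}$, where $s$ starts the current cell. Each cut contributes at least $2\bar\Phi(2^{k+1}/3)$ to $\mathsf J(1/3)$. So there are at most $\exp(C4^k)$ cuts.

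For (b), scan each cell $[s,e]$ of $\mathcal P_k$ from the right, and let $e'$ end the current subcell. Open a new subcell at $t$ whenever some point of $\mathcal B_t$ has $|\cdot|_{0,s}$-distance greater than $\eta_k$ from $\mathcal B_{e'}$. These points are $\eta_k$-separated in the unit ball of $|\cdot|_{0,s}$. So there are at most $(3/\eta_k)^n$ cuts per cell.

For (c), cut each cell $[s,e]$ with $e>0$ so that the monotone function $\operatorname{tr}(Q_e^{-1}Q_t)\in[0,n]$ varies by at most $\eta_k^2$ on each subcell. Then $Q_t-Q_{s_{k+1}}\preceq\eta_k^2Q_e$, which implies (c). This takes at most $n/\eta_k^2$ cuts per cell.

By induction, $\log|\mathcal P_k|\le C(nk^2+4^k)$.

*Step 3: chaining.* Each cell of $\mathcal P_{k+1}$ determines an increment $Y_{s_{k+1}}-Y_{s_k}$. Its law is that of $(Q_{s_{k+1}}-Q_{s_k})^{1/2}g$, with $g$ standard Gaussian in $\mathbb R^n$. Apply (G3) to $|g|$, allowing failure probability $2^{-k-2}/|\mathcal P_{k+1}|$ for each cell. With probability at least $1/2$, for all $k$, all cells and all $u\in\mathbb R^n$,
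$$|u^{\mathsf T}(Y_{s_{k+1}}-Y_{s_k})|\le C\big((k+1)\sqrt n+2^k\big)\,|u|_{s_k,s_{k+1}} .$$

Fix $t$ and $u\in\mathcal D_t$, and put $d_k=|u|_{s_k,s_{k+1}}$. By (a) and $\sigma_*\le1$, we have $d_k\le2^{-k}$. The sequence $s_k$ is eventually constant, and (a) shows that the remaining increment of $Y$ up to $t$ is almost surely annihilated by $\mathcal D_t$. Telescoping from $s_0=0$ gives, on the event above,
$$|u^{\mathsf T}Y_t|\le C\sqrt n+C\sum_{k\ge0}2^kd_k. \tag{11}$$

*Step 4: only $O(n)$ levels contribute.* Call $k$ *heavy* if $d_k>4^{-k}$. The other levels contribute at most $2$ in total to the sum in (11), and each heavy level contributes at most $1$.

Let $2\le k_1<\dots<k_m$ be heavy levels with gaps of at least $3$. We claim that $m\le n$. Considering residues modulo $3$, there are then at most $3n+2$ heavy levels, and (11) gives $r_{1/2}\le Cn$.

By (b), choose $u_i\in\mathcal B_{e_{k_i-1}}$ with $|u-u_i|_{0,s_{k_i-2}}\le16^{-k_i}$. Put
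$$w_j=d_{k_j}^{-2}\,(Q_{s_{k_j+1}}-Q_{s_{k_j}})\,u,\qquad H_{ij}=(u-u_i)^{\mathsf T}w_j .$$
The matrix $H$ has rank at most $n$. We have $u^{\mathsf T}w_j=1$, and Cauchy–Schwarz gives $|b^{\mathsf T}w_j|\le4^{k_j}|b|_{s_{k_j},s_{k_j+1}}$ for every $b$.

- If $j<i$, then $s_{k_j+1}\le s_{k_i-2}$, so $|H_{ij}|\le4^{k_j}16^{-k_i}\le4^{-k_i}$.
- If $j\ge i$, then $u_i\in\mathcal B_{e_{k_j-1}}$, so (c) gives $|H_{ij}-1|\le4^{k_j}\eta_{k_j-1}\le4^{-k_j}$.

Thus each entry of $H$ differs from that of the upper triangular matrix of ones by at most $2^{-k_i}2^{-k_j}$. The difference has norm at most $\sum_i4^{-k_i}\le1/12$. The inverse of that triangular matrix has norm at most $2$. Hence $H$ is invertible, and $m\le n$.

*Step 5: sharpness.* Let $T=1$ and $\mu_k=2^{4^k}$ for $k\ge0$. Take $\|x\|_t=|x_1+\dots+x_n|$ and
$$dX^{(k)}_t=-\mu_kX^{(k)}_t\,dt+2^{-k}\sqrt{2\mu_k}\,dW^{(k)}_t,\qquad 1\le k\le n.$$
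A window of length $\ell$ has $\sigma^2=\sum_{j=1}^n4^{-j}(1-e^{-2\mu_j\ell})$. Let $k\ge0$ be the least integer with $\ell>\mu_{k+1}^{-2}$. Then $\sigma^2\le\frac2{3\mu_k}+\frac{4^{-k}}3\le4^{-k}$ and $\ell>e^{-6\cdot4^k}$. It follows that $2\bar\Phi(4/\sigma)\le e^{-8\cdot4^k}\le e^{-2}\ell$. Summing over windows gives $\rho_{1/2}\le4$.

Next consider the times $\sum_{k=1}^n2j_k/\mu_k$, with integers $0\le j_k<m_k:=\mu_k/(4\mu_{k-1})$. If two index sequences first differ at $k$, their times are at least $1/\mu_k$ apart. The corresponding increment of $\sum_lX^{(l)}$ has variance at least $(1-e^{-2})4^{-k}$.

Compare with the tree process $\frac12\sum_k2^{-k}g_{j_1,\dots,j_k}$, built from independent standard Gaussians. Its corresponding increment has variance at most $\frac23\,4^{-k}$. By the Sudakov–Fernique inequality [17], a centered Gaussian process with larger increment variances has a larger expected maximum. Maximizing the tree process greedily, and using $\log_2m_k\ge4^{k-1}$, we obtain
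$$\mathbb E\sup_t\|X_t\|_t\ \ge\ c\sum_{k=1}^n2^{-k}\sqrt{\log m_k}\ \ge\ cn .$$
By (G3), $r_{1/2}\ge cn-1$. Together with $r_{1/2}\ge\rho_{1/2}$ and $\rho_{1/2}\le4$, this proves the last claim. ∎

Chaining alone would lose one constant for each level of time scales, and the number of such levels is unbounded. Step 4 shows that each constraint on an $n$-dimensional state is sensitive to only $O(n)$ of them, however the system varies in time.

## V. Case Study

Consider a system with one slow and one fast mode:
$$dX_t=-\operatorname{diag}(1,99)\,X_t\,dt+\sqrt2\,dW_t,\qquad X_0=0,\quad T=10 .$$
We seek the smallest $r$ such that $\|X_t\|_M\le r$ for all $t\le T$ with probability $1-10^{-4}$, where $M=\operatorname{diag}(1,99)$.

In this metric the best contraction rate is $-1$, and the noise parameter of [1] is $\bar\sigma^2=198$. The radius of [1, Theorem 1] at the single time $T$ is then at least
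$$\big(99(1-e^{-20})(2+2\log10^4)\big)^{1/2}>44 .$$
That bound covers every nonlinear system with the same metric and rate, so it cannot use the speed of the second mode.

For the stationary version of the system, $P_t=M^{-1}$. Letting $s\to0$ in (5) bounds its exit probability by $(2+1000r^2)e^{-r^2/2}$, which is below $10^{-4}$ at $r^2=40$. The stationary path is $X$ plus an independent symmetric path, so Lemma 1 transfers this bound to $X$.

In the other direction, $495$ windows of length $2/99$ each have $\sigma^2=1-e^{-4}$. They give $\mathsf J(5.1)>1.2\times10^{-4}$. By Theorems 1 and 3, the optimal radius for the entire trajectory satisfies
$$5.1\le r_{10^{-4}}\le6.33 .$$

## VI. Conclusion

For linear systems with additive noise and nonsingular covariance, the flux certifies convex tubes from single-time distributions, with the optimal constant $2$. After optimization over sub-tubes, it recovers the smallest valid radius up to a factor that tends to one with the risk level, uniformly over systems, dimensions and horizons. For symmetric tubes and a deterministic initial state, an explicit window test recovers the radius within a factor whose worst-case order is exactly $n$.

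The converse results are limited to linear systems. We also do not know whether the dilation in Theorem 2 can be removed at the price of a constant depending on $n$.

## References

[1] Z. Liu, L. Ma, H. Yu and Y. Chen, "Concentration of stochastic system trajectories with time-varying contraction conditions," arXiv:2604.01403, 2026.

[2] Z. Liu, S. Jafarpour and Y. Chen, "Safety verification of nonlinear stochastic systems via probabilistic tube," *IEEE Trans. Automatic Control*, 2026.

[3] L. Ma, Z. Liu, G. Chou and Y. Chen, "Feedback motion planning for stochastic nonlinear systems with signal temporal logic specifications," arXiv:2605.02361, 2026.

[4] I. Petrovsky, "Zur ersten Randwertaufgabe der Wärmeleitungsgleichung," *Compositio Math.*, vol. 1, 1935.

[5] K. Itô and H. P. McKean, *Diffusion Processes and Their Sample Paths*. Springer, 1965.

[6] S. O. Rice, "Mathematical analysis of random noise," *Bell System Tech. J.*, vols. 23–24, 1944–1945.

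[7] J. Durbin, "The first-passage density of a continuous Gaussian process to a general boundary," *J. Appl. Probab.*, vol. 22, 1985.

[8] N. Berglund and B. Gentz, *Noise-Induced Phenomena in Slow-Fast Dynamical Systems*. Springer, 2006.

[9] A. Patil and T. Tanaka, "Upper bounds for continuous-time end-to-end risks in stochastic robot navigation," *European Control Conference*, 2022.

[10] G. C. Calafiore, "Collective tube model predictive control with distribution-free joint safety certificates," arXiv:2609.26339, 2026.

[11] M. Talagrand, "Regularity of Gaussian processes," *Acta Math.*, vol. 159, 1987.

[12] I. Benjamini, R. Pemantle and Y. Peres, "Martin capacity for Markov chains," *Ann. Probab.*, vol. 23, 1995.

[13] V. Buldygin and S. Solntsev, *Asymptotic Behaviour of Linearly Transformed Sums of Random Variables*. Kluwer, 1997.

[14] A. Rantzer and B. Bernhardsson, "Control of convex-monotone systems," *IEEE Conference on Decision and Control*, 2014.

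[15] A. Ehrhard, "Symétrisation dans l'espace de Gauss," *Math. Scand.*, vol. 53, 1983.

[16] H. J. Landau and L. A. Shepp, "On the supremum of a Gaussian process," *Sankhyā Ser. A*, vol. 32, 1970.

[17] M. Ledoux and M. Talagrand, *Probability in Banach Spaces*. Springer, 1991.

[18] D. Dadush, S. Garg, S. Lovett and A. Nikolov, "Towards a constructive version of Banaszczyk's vector balancing theorem," *Theory of Computing*, vol. 15, 2019.
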